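\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\RR{\mathbb R}
\def\QQ{\mathbb Q}
\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\eps{\varepsilon}
\def\OPT{\textsc{Opt}}

\title{Guarding Every Point of a Polyhedron:\\ Logarithmic Approximations for Orthogonal Polyhedra\\ and for Interior or Recessed Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the art gallery problem with point guards in a {\it three-dimensional} polyhedron $H$ with $n$ faces and rational vertices. Multiplicative weight updates can guard all but an exponentially small part of $H$, and we show how to guard the rest. We obtain deterministic polynomial-time algorithms, in the bit model, that guard {\it every} point of $H$ using: (i) $O(\OPT\log n)$ guards, if $H$ is orthogonal; (ii) $O(\OPT_\delta\log n)$ guards for arbitrary $H$, where $\OPT_\delta$ is the optimum for guards at distance at least $\delta$ from the boundary; (iii) $O(\OPT\log n)$ guards for arbitrary $H$, if a niche of radius $\delta$ may be hollowed out around each guard. The running times are polynomial in $\log\frac1\delta$, and no general position is assumed. Our guards have algebraic coordinates of bounded degree. In (ii) and (iii) irrational coordinates are unavoidable, since rational guards can be worse by a factor of $\Omega(\sqrt n)$.
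\end{abstract}

\section{Introduction}
Let $H\subseteq\RR^3$ be a polyhedron. A point $g$ {\it sees} a point $y$ if the segment $[g,y]$ lies in $H$. The art gallery problem asks for a smallest set of points, called guards, that together see all of $H$; we denote its size by $\OPT$. This is a hitting set problem with infinitely many points and infinitely many ranges. The $\epsilon$-net method \cite{BG95,ERS05} would give a logarithmic approximation if one could solve the fractional relaxation.

Already in the plane the difficulty is numerical. Optimal guards can be irrational \cite{AAM17,MM22}, and the exact problem is $\exists\RR$-complete \cite{AAM22}. Efrat and Har-Peled \cite{EH06} approximate the best solution on a fine grid. Bonnet and Miltzow \cite{BM17}, building on \cite{DKDS07}, show that a grid loses only a constant factor for simple polygons in general position. Elbassioni \cite{E17} avoids the grid by running multiplicative weight updates (MWU) on the ranges. His algorithm leaves a $\delta$-fraction of the area unguarded and takes time polynomial in $\log\frac1\delta$.

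Much less is known in space. The vertices of a polyhedron need not see all of it, and $\Omega(n^{3/2})$ guards may be necessary \cite{O87}; see also \cite{V12}. Taking prisms over polygons with holes transfers the $\Omega(\log n)$ hardness of approximation of \cite{ESW01}. We know of no published polylogarithmic approximation for guarding a whole polyhedron by point guards, even an orthogonal one.

We start from the almost complete solution of \cite{E17} and perturb it:
\begin{itemize}
\item We first guard a neighborhood of the edges and vertices. Here each guard is moved in directions adapted to its position. A Sard-type argument shows that this closes all gaps away from an exceptional set of smaller dimension, which is guarded beforehand.
\item For the other points we use a {\it reciprocity} property of visibility. For all but polynomially many scales $r=2^{-i}$, if $g$ sees $y+rv$, then the view from $g+rv$ to $y$ is clear except near its two ends. So if almost every point near $y$ is guarded, the perturbed guards see $y$ itself.
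\item We average over the perturbations and round the resulting fractional solution.
\end{itemize}
The scales are exponentially small, so the logarithmic dependence achieved in \cite{E17} is essential. The idea of replacing a guard by a few nearby ones comes from \cite{DKDS07,BM17}.

\paragraph{Informal main theorem.} Every point of a rational polyhedron can be guarded in polynomial time within a factor $O(\log n)$ of the optimum, provided that each guard may be recessed into the wall by an exponentially small amount.

\medskip
We also prove the following.
\begin{itemize}
\item Interior guards: no recess is needed if we compare with the best guard set that keeps an exponentially small distance from the walls.
\item Orthogonal polyhedra: neither proviso is needed, and we get an $O(\log n)$-approximation for the ordinary problem.
\item Rational guards: there are polyhedra in which $k+4$ interior guards suffice but $\Omega(k^2)$ rational guards are necessary. Hence the grid approach of \cite{EH06,BM17} cannot extend to general polyhedra. The planar gaps in \cite{AAM17,MM22} are constant factors.
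\end{itemize}
We do not obtain an $O(\log n)$-approximation for general polyhedra with both provisos removed. Our argument fails there because a guard on a wall cannot be moved into the wall.

Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:main} states the results. The algorithm is given in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. Its maximization oracle is implemented in Section~\ref{sec:max}. Section~\ref{sec:orth} treats orthogonal polyhedra, and Appendix~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem definition and assumptions}
A {\it polyhedron} is a compact solid bounded by a polyhedral $2$-manifold; handles and cavities are allowed. It is {\it orthogonal} if each face is perpendicular to a coordinate axis. We assume the following.
\begin{itemize}
\item[(A1)] The boundary of $H$ is given as a triangulation with $n$ triangles and rational vertices. After scaling, $H\subseteq[0,1]^3$ has diameter at most $1$.
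\item[(A2)] We are given an integer $k=O(n^3)$ and a region $G\subseteq H$, which is a Boolean combination of $n^{O(1)}$ rational half-spaces. Some $k$ points of $G$, the {\it reference guards}, see all of $H$.
\end{itemize}
The reference guards are unknown and may have arbitrary real coordinates. Edges and vertices of $H$ are those of the triangulation. The length of the input, including any parameter $\delta$, is denoted by $N$.

\subsection{Notation}
We write $B(x,r)$ for a closed ball, and identify a plane with an affine function defining it. Let $\cH$ consist of the distinct planes of the triangles and the six facet planes of $[-1,2]^3$. Then $H$ is a union of faces of the arrangement of $\cH$. Faces of an arrangement are relatively open, and {\it cells} are full-dimensional faces. A line $h\cap h'$ with $h,h'\in\cH$ is a {\it hinge}. Put
\[
\omega_{h,h'}(g,y):=h(g)h'(y)-h'(g)h(y).
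\]
A plane $h$ {\it separates} $g$ from $y$ if $h(g)h(y)<0$. The segment $(1-\lambda)g+\lambda y$ then crosses it at the time $\lambda_h$ with $\lambda_h/(1-\lambda_h)=|h(g)/h(y)|$. For two separating planes and their {\it ratio} $f=|h/h'|$,
\begin{equation}\label{eq:order}
\lambda_h<\lambda_{h'}\iff f(g)<f(y).
\end{equation}
Thus the faces met by $[g,y]$, and hence visibility, are determined by the signs of all $h(g)$ and $h(y)$, and of $\omega_{h,h'}(g,y)$ for the separating pairs.

\subsection{Computing with algebraic numbers}
A real number is {\it admissible} if it is algebraic of degree $O(1)$ and has bit length $N^{O(1)}$. A positive number is {\it moderate} if it lies between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. We write $a\lesssim b$ if $a\le Cb$ for a moderate $C$. We write $a\ll b$ if $a$ is smaller than $b$ by at least a suitably large moderate factor.

\begin{theorem}[\cite{BPR96}]\label{t-qe}
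Consider a first-order formula over $\RR$ with $O(1)$ variables and $m$ polynomials of degree $O(1)$ with admissible coefficients. In time $(mN)^{O(1)}$ one can find an equivalent quantifier-free formula with $m^{O(1)}$ such polynomials, and an admissible point realizing each realizable sign vector.
\end{theorem}

Algebraic coefficients are reduced to rational ones atom by atom. By the usual root bounds, if such a formula with $m=N^{O(1)}$ holds for all sufficiently small $\eta>0$, then it holds below a moderate threshold. Hence {\it all constants obtained by compactness in Sections~\ref{sec:analysis} and~\ref{sec:orth} are moderate}. Our constructions have a bounded number of stages, so these constants can be fixed in advance in the form $2^{\pm N^c}$.

A {\it scale} is a number $r=2^{-i}$. Given $n^{O(1)}$ numbers $\Delta\ge0$ and a moderate $\zeta<1$, call $r$ {\it good} if each $\Delta$ satisfies
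\begin{equation}\label{eq:good}
\Delta\le\zeta r\quad(\text{we call $\Delta$ {\it tight}})\qquad\text{or}\qquad\Delta\ge r/\zeta .
\end{equation}
Each $\Delta$ spoils $O(\log\frac1\zeta)$ scales. So in a long enough run of $N^{O(1)}$ consecutive scales, all but a $\frac1{20k}$-fraction are good, whatever the numbers $\Delta$ are. We call such a run, with all $r\ll\zeta$ moderate, a {\it standard run}.

\subsection{Bi-affine range spaces}
A {\it bi-affine range space} consists of $n^{O(1)}$ {\it targets}, regarded as disjoint. Each target is a convex polytope of dimension at most $3$ and bounded diameter, with its Lebesgue measure. It carries $n^{O(1)}$ functions of $(g,y)$ that are affine in each argument. Their signs decide, by a polynomial-time rule, whether $g\in G$ {\it covers} the target point $y$. All data are admissible. We require that the reference guards cover every target point.

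If the targets are single points, this is a finite \textsc{SetCover} instance, with one candidate guard for each face of an arrangement. The greedy algorithm then finds $O(k\log n)$ admissible guards covering them all.

\subsection{Rounding a fractional solution}
Call a relation ``$x$ reaches $y$'' {\it polyhedral} if, for each admissible $x$, the points it reaches in each target form an efficiently computable union of faces of an arrangement of $n^{O(1)}$ admissible hyperplanes. The following is standard \cite{C00,M95}.

\begin{lemma}\label{l-round}
Given a polyhedral relation, a multiset $A$ of $N^{O(1)}$ admissible points, and $K=n^{O(1)}$, one can find in polynomial time $O(K\log n)$ points of $A$ that reach every target point reached by at least $|A|/K$ points of $A$.
\end{lemma}
\begin{proof}
On $a$ points the target points induce $(na)^{O(1)}$ different subsets. Pad $A$ with dummies to a power of two. Halve it repeatedly, using deterministic balanced colorings of discrepancy $O(\sqrt{a\log(na)})$. If we stop at a suitable size $n^{O(1)}$, the relative size of each subset has changed by at most $\frac1{4K}$. It remains to hit $n^{O(1)}$ subsets of relative size at least $\frac1{4K}$, which the greedy algorithm does with $O(K\log n)$ points.
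\end{proof}

\section{Guarding every point -- Main results}\label{sec:main}
Let $\OPT_\delta\in\mathbb N\cup\{\infty\}$ be the minimum number of guards that see all of $H$ and lie at distance at least $\delta$ from its boundary.

\begin{theorem}[Main Theorem]\label{t-main}
Given a polyhedron $H$ satisfying (A1) and a rational $\delta\in(0,1)$, a deterministic algorithm computes each of the following in time polynomial in the input length:
\begin{itemize}
\item[(a)] a set of $O(\OPT\log n)$ points within distance $\delta$ of $H$, such that every $y\in H$ satisfies $[g,y]\subseteq H\cup B(g,\delta)$ for some point $g$ of the set;
\item[(b)] a set of $O(\OPT_\delta\log n)$ points of $H$ that see all of $H$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t-orth}
Given an orthogonal polyhedron $H$ satisfying (A1), a deterministic polynomial-time algorithm computes $O(\OPT\log n)$ points of $H$ that see all of $H$.
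\end{theorem}

In both theorems the output points are admissible. In Theorem~\ref{t-main} they cannot be made rational.

\begin{theorem}\label{t-lower}
For every $k$ there is a rational polyhedron (with cavities) with $O(k^2)$ faces that is guarded by $k+4$ interior points, but not by fewer than $\frac13\binom k2$ rational points. For sufficiently small $\delta$, the lower bound also holds for guarding in the sense of Theorem~\ref{t-main}(a).
\end{theorem}

\section{The algorithm}\label{sec:alg}
The procedure below is called a bounded number of times, on different bi-affine range spaces. It takes an integer $T=N^{O(1)}$, an index set $I$ of size $N^{O(1)}$, and a polynomial-time rule giving a list $M(g,\iota)$ of $O(1)$ admissible points for each admissible $g\in G$ and $\iota\in I$.

For a multiset $P\subseteq G$, let $c_P(y)$ be the number of its points that cover $y$. Give the targets the density $2^{-c_P(y)}$, and let $\Phi(P)$ be their total weight. The {\it maximization oracle} returns an admissible point of $G$ that covers weight at least $\Phi(P)/(2k)$.

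\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Algorithm 1} (cover, perturb and round)
\begin{enumerate}
\item Set $P\gets\emptyset$. While $\Phi(P)>4^{-T}$, add to $P$ the point returned by the oracle.
\item Let $A$ be the multiset union of the lists $M(g,\iota)$ over $g\in P$ and $\iota\in I$.
\item Return the subset of $A$ given by Lemma~\ref{l-round}, with $K=O(k)$.
\end{enumerate}
\end{minipage}}
\end{center}
Step 1 is a constant-factor version of the MWU algorithm of \cite{E17}.

\begin{lemma}\label{l-alg}
Fix a polyhedral relation ``reaches'' and a set $Y$ of target points. Suppose that for $y\in Y$ and $\iota\in I$ there are sets $D(y,\iota)$ of target points, whose measures have a common moderate lower bound. Suppose also that, for every $g\in G$ and $y\in Y$, the following holds for all but a $\frac1{20k}$-fraction of the indices $\iota$:
\begin{itemize}
\item[$(*)$] if $g$ covers a subset of $D(y,\iota)$ of positive measure, then some point of $M(g,\iota)$ reaches $y$.
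\end{itemize}
Then, for a suitable $T$, Algorithm 1 returns $O(k\log n)$ points that reach every point of $Y$.
\end{lemma}
\begin{proof}
Choose $T$ so that $\Phi(\emptyset)\le2^T$ and every $D(y,\iota)$ has measure more than $2^{-T}$. Each iteration multiplies $\Phi$ by at most $1-\frac1{4k}$, so Step 1 ends with $|P|\le10kT$. At that time the set $\{c_P<T\}$ has measure at most $2^T\Phi(P)\le2^{-T}$. Hence, for all $y$ and $\iota$, at least $T$ points of $P$ cover a subset of $D(y,\iota)$ of positive measure.

Fix $y$. At least $T|I|$ pairs $(g,\iota)\in P\times I$ satisfy the premise of $(*)$, and at most $T|I|/2$ pairs violate $(*)$. So at least $T|I|/2=\Omega(|A|/k)$ points of $A$ reach $y$.
\end{proof}

When checking $(*)$ we may assume that $g$ covers a {\it generic} point of $D(y,\iota)$, that is, one outside any given finite union of hyperplanes of the target. Unless stated otherwise, ``reaches'' means ``covers''.

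\section{Analysis}\label{sec:analysis}
Sections~\ref{sec:move} and~\ref{sec:1d} deal with one-dimensional targets. Sections~\ref{sec:local}--\ref{sec:vert} use them to guard a neighborhood of the edges and vertices, without any recess. Section~\ref{sec:rest} guards the remaining points.

\subsection{Moving a guard inside its face}\label{sec:move}
Let $\Pi$ be a set of $n^{O(1)}$ admissible affine functions. A {\it ratio} of $\Pi$ is a function $f=|a/b|$ with $a,b\in\Pi$, defined where $ab\ne0$. Many ratios may be almost equal at a guard, and we need to move them all in the same direction.

\begin{lemma}\label{l-move}
One can compute in polynomial time a set $\Sigma\subseteq(0,\infty)$ of $n^{O(1)}$ admissible numbers with the following property. For every moderate $\eps<1$ there are a moderate $\eta$ and, for $g\in[0,1]^3$ and scales $r\le\frac12$, efficiently computable lists $M_0(g,r)$ of six points, such that:
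\begin{itemize}
\item[(i)] every $g'\in M_0(g,r)$ has the same signs on $\Pi$ as $g$, and $|\log f(g')-\log f(g)|\le4r$ for every ratio $f$ defined at $g$;
\item[(ii)] for every $s\in[\eps,1/\eps]$ at distance at least $\eps$ from $\Sigma$, there are $g^-,g^+\in M_0(g,r)$ with $f(g^-)<s<f(g^+)$ for all ratios $f$ satisfying $|\log f(g)-\log s|\le\eta r/3$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\dot a$ for the linear part of $a$. The derivative of $\log f$ at $g$ is $Df(u)=\dot a(u)/a(g)-\dot b(u)/b(g)$. For $\eta\in(0,1)$, call two ratios {\it tied} if their values at $g$ differ by a factor of at most $1+\eta$. Let $K(g,\eta)$ be the symmetric polytope of all $u$ with
\[
\|u\|_\infty\le1,\qquad|\dot a(u)|\le|a(g)|\quad(a\in\Pi),\qquad|Df(u)-Df'(u)|\le\eta\quad(f,f'\text{ tied}).
\]
Let $Z$ be the set of pairs $(s,\eta)$ for which some $g\in[0,1]^3$ and some ratio $f$ satisfy $f(g)=s$ and $\max_{K(g,\eta)}Df<6\eta$. Put $\Sigma:=\{s>0:(s,0)\in\overline Z\}$. This set is defined by a formula as in Theorem~\ref{t-qe}. So it has the stated size and is computable once we know that it is finite. The argument for finiteness follows the pattern of the Sard theorem for generalized critical values \cite{KOS00}.

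Suppose that $\Sigma$ contains an interval. By cylindrical decomposition, $Z$ contains a rectangle $J\times(0,\eta_0)$, and we choose a semi-algebraic witness $g(s,\eta)$ on it. On a smaller rectangle of the same form, the ratio $f$ and the set of tied pairs are constant. We use Puiseux's theorem with a parameter \cite{P84}: after shrinking the rectangle again, a semi-algebraic function $\psi$ is zero or equals $\eta^qU(s,\eta^{1/p})$, where $U$ is analytic and nonvanishing up to $\eta=0$. In particular $|\partial_s\psi|\le C|\psi|$ for some $C$.

Apply this to the coordinates of $g$, to all $a(g)$, and to $f'(g)/f''(g)-1$ for all tied pairs $f',f''$. It shows that $u:=\partial_sg/(2C)$ lies in $K(g,\eta)$. But $f(g(s,\eta))=s$ gives $Df(u)=1/(2Cs)$, which exceeds $6\eta$ for small $\eta$. This contradiction proves that $\Sigma$ is finite.

By compactness there is a moderate $\eta\le\eps^2/2$ such that $(s',\eta)\notin Z$ for all $s'\in[\eps/2,2/\eps]$ at distance at least $\eps/2$ from $\Sigma$. Choose a basis of the span of $K(g,\eta)$ among its vertices, of maximum absolute determinant, and pad it with zeros to $u_1,u_2,u_3$. By Cramer's rule every point of $K(g,\eta)$ is a combination of these vectors with coefficients in $[-1,1]$; they form a barycentric spanner \cite{AK08}. Set $M_0(g,r):=\{g\pm ru_i\}$.

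For $u\in K(g,\eta)$, the move from $g$ to $g+ru$ multiplies each $a(g)$ by a factor in $[\frac12,\frac32]$. The mean value theorem gives
\begin{equation}\label{eq:mvt}
\log f(g+ru)-\log f(g)=r\,Df(u)/\xi\qquad\text{for some }\xi\in[\tfrac12,\tfrac32].
\end{equation}
Since $|Df(u)|\le2$, this proves (i). The ratios in (ii) are pairwise tied. If $f$ is one of them, then $(f(g),\eta)\notin Z$, so some $u=\pm u_i$ has $Df(u)\ge2\eta$. Then $Df'(u)\ge\eta$ for all of them, and by \eqref{eq:mvt} we can take $g^\pm=g\pm ru$.
\end{proof}

We always include in $\Pi$ the functions that define $G$, so that these lists stay in $G$.

\subsection{One-dimensional targets}\label{sec:1d}
\begin{lemma}\label{l-1d}
In a bi-affine range space whose targets are segments, one can compute in polynomial time $O(k\log n)$ admissible points of $G$ that cover all but $n^{O(1)}$ admissible target points.
\end{lemma}
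\begin{proof}
Parametrize each open segment as $(y_0+sy_1)/(1+s)$ with $s>0$. Each of its functions becomes a positive multiple of $a(g)+sb(g)$, with $a,b$ affine. Let $\Pi$ contain all these $a$ and $b$, and take $\Sigma$ from Lemma~\ref{l-move}. Covering depends only on the signs of $\Pi$ at $g$ and on how the ratios at $g$ compare with $s$.

In each target, each one-sided punctured neighborhood of a value in $\Sigma\cup\{0,\infty\}$, if small enough, is covered by a single reference guard. Whether a guard covers such a neighborhood depends on the signs of $n^{O(1)}$ affine functions. So the greedy algorithm covers them all with $O(k\log n)$ guards. Let $Y$ be the set of target points with $s\notin\Sigma$ that remain uncovered. They satisfy the hypothesis of Lemma~\ref{l-move}(ii) for a moderate $\eps$.

Apply Lemma~\ref{l-alg} with $\zeta\ll\eta$, a standard run, the lists $M_0(g,r)$, and $D(s,r):=[se^r,se^{2r}]$. Let $r$ be good for the numbers $|\log f(g)-\log s|$, and let $g$ cover $s'\in D(s,r)$. A tight ratio has $f(g)<s'$ and $f(g^-)<s$. For any other ratio, $f(g)-s'$ and $f(g^-)-s$ both have the sign of $f(g)-s$. Hence $g^-$ covers $s$, and $(*)$ holds.
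\end{proof}

\subsection{Visibility near a point}\label{sec:local}
In this subsection and the next, $Q$ is either $H$ or the tangent cone of $H$ at a vertex, and $\cH$ may be enlarged by $n^{O(1)}$ admissible planes. The only vertex of such a cone is its apex. For $p\in Q$, let $T_p$ be the tangent cone of $Q$ at $p$, with apex $p$. Let $\cA_p$ be the arrangement of the planes of $\cH$ through $p$ and the planes $\omega_{h,h'}(p,\cdot)=0$. All of them contain $p$.

\begin{lemma}\label{l-local}
Fix $g$ and $p\in Q$. For all $y$ close enough to $p$, we have $[g,y]\subseteq Q$ if and only if $[g,y]\subseteq T_p$ and a {\em far condition} holds. The far condition is determined by the signs of
\begin{itemize}
\item[(i)] $h(g)$, $h(p)$ and $h(y)$ for $h\in\cH$;
\item[(ii)] $\omega_{h,h'}(g,p)$ for the pairs of planes that separate $g$ from $p$;
\item[(iii)] $\omega_{h,h'}(p,y)$ for those pairs in (ii) with $\omega_{h,h'}(g,p)=0$.
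\end{itemize}
In particular, it depends on $y$ only through the face of $\cA_p$ containing $y$.
\end{lemma}
\begin{proof}
Fix $\lambda^*\in(0,1)$ larger than the crossing times of all planes that separate $g$ from $p$. For $y$ close to $p$, the segment $[g,y]$ crosses these planes before time $\lambda^*$. Every other plane it crosses contains $p$ and is crossed after time $\lambda^*$. Let the far condition say that the part of $[g,y]$ up to time $\lambda^*$ lies in $Q$.

This condition is determined by (i) and the signs of $\omega_{h,h'}(g,y)$ for the pairs in (ii). Such a sign equals that of $\omega_{h,h'}(g,p)$ unless the latter is zero. In that case $(h(g),h'(g))=-\kappa(h(p),h'(p))$ with $\kappa>0$, and $\omega_{h,h'}(g,y)=-\kappa\,\omega_{h,h'}(p,y)$.

The part from time $\lambda^*$ on meets only faces whose closure contains $p$, and there $Q$ and $T_p$ coincide. The points with times in $(0,\lambda^*]$ all have the same signs on the planes of $\cH$ through $p$. So the later part lies in $Q$ exactly when the whole segment lies in $T_p$.
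\end{proof}

\begin{lemma}\label{l-nest}
Suppose that $p$ is not a vertex of $Q$. Let $\sigma\subseteq T_p$ be an open convex polyhedral cone with apex $p$ that meets no plane of $\cH$ through $p$. Then the cones $\{y\in\sigma:[g,y]\subseteq T_p\}$, for $g\in\RR^3$, are totally ordered by inclusion.
\end{lemma}
\begin{proof}
If $T_p$ is convex, each of them is empty or equal to $\sigma$. Otherwise $T_p=\{h_1\ge0\}\cup\{h_2\ge0\}$. Up to symmetry, the only further possibility occurs when $h_1>0>h_2$ on $\sigma$ and $h_1(g)<0<h_2(g)$. By \eqref{eq:order} the cone is then $\{y\in\sigma:f(y)\ge f(g)\}$, with $f=|h_1/h_2|$.
\end{proof}

The proof also shows that the signs of at most three affine functions of $g$ decide whether the cone is all of $\sigma$.

\subsection{Guarding a neighborhood of a segment}\label{sec:seg}
A {\it task} is a triple $(Q,\Omega,G')$, where $\Omega\subseteq Q$ is a union of cells of $\cH$ and $G'\subseteq G$ is a Boolean combination of $n^{O(1)}$ admissible half-spaces. A guard $g$ {\it serves} $y\in\Omega$ if $g\in G'$ and $[g,y]\subseteq Q$. We require that the reference guards serve all of $\Omega$.

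\begin{lemma}\label{l-seg}
Given $n^{O(1)}$ tasks, each with $n^{O(1)}$ admissible segments in its set $Q$, one can compute in polynomial time $O(k\log n)$ admissible points of $G$ with the following property. If $p$ lies on one of the segments and is not a vertex of $Q$, then they serve all points of $\Omega$ near $p$.
\end{lemma}
\begin{proof}
Cut the segments where they cross planes of $\cH$, and let $\ell$ be one of the resulting open pieces. Consider the planes containing $\ell$ that belong to $\cH$ or have the form $\omega_{h,h'}(p,\cdot)=0$ with $p\in\ell$. In the second case the vectors $(h(p),h'(p))$, $p\in\ell$, are positively proportional, so neither the plane nor its orientation depends on $p$. Call the cells of the arrangement of these planes {\it sectors}. Near $\ell$, each sector is inside $\Omega$ or disjoint from it. We keep those inside.

Call $p\in\ell$ a {\it breakpoint} of $g$ if it is an isolated zero of some $\omega_{h,h'}(g,\cdot)$ on $\ell$. Suppose that $p$ is not a breakpoint. Each function $\omega_{h,h'}(p,\cdot)$ in Lemma~\ref{l-local}(iii) is proportional to $\omega_{h,h'}(g,\cdot)$, and therefore vanishes on $\ell$. So the far condition is constant on each sector near $p$. It is decided by the sector and the signs of all $h(g)$ and $\omega_{h,h'}(g,p)$.

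For each sector $\sigma$ take a copy of $\ell$ as a target. Say that $g$ covers $p$ if $p$ is a breakpoint of $g$, or if $g$ serves all points of $\sigma$ near $p$. By the previous paragraph this is a bi-affine rule. The reference guards cover every $p$: if $p$ is a breakpoint of none of them, then by Lemma~\ref{l-nest} one of them serves all of $\sigma$ near $p$. Apply Lemma~\ref{l-1d}.

The conclusion now holds except at the uncovered points, the breakpoints of the chosen guards, and the ends of the pieces. These are $n^{O(1)}$ admissible points. Let $p$ be one of them that is not a vertex, and let $\sigma$ be a cell of $\cA_p$ lying in $\Omega$ near $p$. By Lemmas~\ref{l-local} and~\ref{l-nest}, a single reference guard serves all of $\sigma$ near $p$. Whether a guard does so depends on the signs of $n^{O(1)}$ affine functions. The greedy algorithm handles all pairs $(p,\sigma)$ with $O(k\log n)$ more guards.
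\end{proof}

\subsection{Guarding a neighborhood of the vertices}\label{sec:vert}
\begin{proposition}\label{p-skel}
Assume (A1) and (A2). Given $n^{O(1)}$ admissible closed segments in $H$, possibly degenerate, one can compute in polynomial time $O(k\log n)$ admissible points of $G$ that see every point of $H$ within a moderate distance of these segments.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{l-seg} to $(H,\Omega,G)$, where $\Omega$ is the union of the cells inside $H$. Visibility regions are closed, so this guards a neighborhood of every point of the segments other than a vertex. By compactness it remains to guard a neighborhood of each vertex.

Fix a vertex $v$ and take it as the origin. Let $\sigma\subseteq T_v$ be a cell of $\cA_v$; the planes of the bounding cube make it a pointed cone. Let $G_\sigma$ be the set of $g\in G$ for which the far condition holds on $\sigma$. The condition $[g,y]\subseteq T_v$ is invariant under positive scaling of $y$. By Lemma~\ref{l-local}, $(T_v,\sigma,G_\sigma)$ is therefore a task, with the planes of $\cA_v$ added. Moreover, it suffices to serve one bounded planar cross-section $S$ of each $\sigma$. We take these polygons, for all $v$ and $\sigma$, as the targets of one range space, in which covering means serving.

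Let $\Pi$ consist of $\cH$ and the functions defining $G$ and all $G_\sigma$, and take $\Sigma$ from Lemma~\ref{l-move}. Only planes of $\cH$ through $v$ affect visibility in $T_v$, and below we consider only these planes and their hinges. In $\overline S$, mark the sides, the intersections with planes spanned by two hinges, and the segments $|h|=s|h'|$ for $h\ne h'$ and $s\in\Sigma$. By Lemma~\ref{l-seg} we can serve all points of $S$ within a moderate distance $\rho$ of the marks. Let $Y$ be the compact set of points of $S$ at distance at least $\rho$ from them. On $Y$, the values of the ratios $|h/h'|$ satisfy the hypothesis of Lemma~\ref{l-move}(ii) for a moderate $\eps$.

Choose a ball $B(o,2\gamma)\subseteq B(0,1)$ disjoint from $T_v$, with $\gamma$ moderate. Apply Lemma~\ref{l-alg} with $\zeta\ll\gamma\eta$, a standard run, and the lists $M_0(g,r)$. Let $D(y,r)$ be the central projection of $y+rB(o,\gamma)$ onto $S$.

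To check $(*)$, let $g$ serve a generic point $y'\in y+rB(o,\gamma)$. Let $r$ be good for the numbers $|\log f(g)-\log f(y)|$, where $f$ ranges over the ratios of pairs separating $g$ from $\sigma$. We claim that all tight pairs have the same hinge.

Suppose not, and put $\hat g:=g/\|g\|$. A tight pair satisfies
\[
|\omega_{h,h'}(\hat g,y)|=|h'(\hat g)h(y)|\cdot|f(g)/f(y)-1|\lesssim\zeta r .
\]
The kernel of $\omega_{h,h'}(\cdot,y)$ is the plane spanned by $y$ and the hinge. For two different hinges these planes meet exactly in $\RR y$, by the choice of $Y$. By compactness, $\hat g$ is at distance $\lesssim\zeta r$ from $\RR y$. Since $h(\hat g)h(y)<0$ and $|h(y)|\gtrsim1$, there is $\kappa>0$ with $\|\kappa g+y\|\lesssim\zeta r$. Hence $\kappa g+y'\in rB(o,2\gamma)$. A positive multiple of this point lies on $[g,y']$ but outside $T_v$, which is a contradiction.

The functions $\omega_{h,h'}$ of pairs with the same hinge are proportional. By Lemma~\ref{l-move}(ii), some $g'\in M_0(g,r)$ gives one tight pair, and hence all of them, the same crossing order on $[g',y]$ as on $[g,y']$. By \eqref{eq:good} and Lemma~\ref{l-move}(i), every other pair has on both segments the order it has on $[g,y]$. Also $g'\in G_\sigma$. So $g'$ serves $y$.
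\end{proof}

\subsection{Guarding the remaining points}\label{sec:rest}
Fix $\lambda_0\in(0,\frac12)$. The {\it middle part} of a segment is the part with times in $[\lambda_0,1-\lambda_0]$.

\begin{lemma}[Reciprocity]\label{l-rec}
Fix $g,y,v\in\RR^3$. For all but $O(n^3\log\frac1{\lambda_0})$ scales $r$, the middle part of $[g,y+rv]$ lies in $H$ if and only if the middle part of $[g+rv,y]$ does.
\end{lemma}
\begin{proof}
The complement of $H$ is a union of $O(n^3)$ faces of $\cH$. For such a face $F$, the set
\[
X:=\{(\lambda,t):\lambda_0\le\lambda\le1-\lambda_0,\ t>0,\ (1-\lambda)g+\lambda y+tv\in F\}
\]
is convex. The first middle part meets $F$ exactly when $r\in\{t/\lambda:(\lambda,t)\in X\}$. The second does so exactly when $r\in\{t/(1-\lambda):(\lambda,t)\in X\}$. These sets are both empty, or they are intervals whose corresponding endpoints differ by a factor of at most $1/\lambda_0$. So their symmetric difference contains $O(\log\frac1{\lambda_0})$ scales.
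\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Assume (A2) for now, and apply Proposition~\ref{p-skel} to the edges of $H$. Let $Y$ be the set of points still unseen. There is a moderate $\rho$ such that, for every $y\in Y$, the set $H\cap B(y,\rho)$ is the intersection of the ball with a half-space. Take a moderate rational $\lambda_0\le\frac14\min\{\rho,\delta\}$.

The targets are the cells inside $H$, and covering means seeing. Say that $x$ reaches $y$ if the part of $[x,y]$ from time $\lambda_0$ on lies in $H$. This relation is polyhedral.

Let $m:=240k|\cH|^2$ and $v_j:=\frac12(\frac jm,\frac{j^2}{m^2},\frac{j^3}{m^3})$ for $j=1,\dots,m$. No four of these points are coplanar, so for a moderate $\gamma<\frac18$ no plane meets four of the balls $B(v_j,\gamma)$. Let $I$ consist of the pairs $(j,r)$, where $r$ ranges over $N^{O(1)}$ consecutive moderate scales below $\lambda_0$. Put
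\[
M(g,(j,r)):=\{g+rv_j,\ g-rv_j\},\qquad D(y,(j,r)):=H\cap B(y\pm rv_j,\gamma r),
\]
where the sign depends on $y$ and $j$ and is chosen so that the center lies in $H$. Then $D(y,(j,r))$ contains half of its ball.

Fix $g$ and $y$. Visibility from $g$ is decided by at most $|\cH|^2$ planes. For each $r$, they miss the ball for all but $6|\cH|^2$ values of $j$, which is a $\frac1{40k}$-fraction. With enough scales, the exceptions in Lemma~\ref{l-rec} also form at most a $\frac1{40k}$-fraction of $I$.

For any other index, suppose that $g$ sees part of the ball. Then it sees the center $y\pm rv_j$. By reciprocity, the middle part of $[g',y]$ lies in $H$, where $g':=g\pm rv_j$. The last part joins two points of the convex set $H\cap B(y,\rho)$, so it lies in $H$ too. Hence $g'$ reaches $y$, and Lemma~\ref{l-alg} applies. Every returned point $x$ is within $\delta$ of $G$, and the part of $[x,y]$ before time $\lambda_0$ lies in $B(x,\delta)$.

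For (a), take $G=H$. For (b), let $G$ be the set of points of $H$ at $\ell_\infty$-distance at least $\delta/2$ from the boundary, and run the above with $\delta/4$ in place of $\delta$. This $G$ contains all guards allowed in $\OPT_\delta$, and the balls $B(x,\delta/4)$ lie in $H$.

Finally, we try all $k=O(n^3)$, abandon any run that exceeds its time bound, and check each output using Theorem~\ref{t-qe}. We also consider the trivial solution with one guard in each of the $O(n^3)$ cells inside $H$. The smallest valid solution is returned.
\end{proof}

\section{Implementation of the maximization oracle}\label{sec:max}
As in \cite{E17}, we must keep the bit length from growing from one iteration to the next. Let $\Phi:=\Phi(P)>4^{-T}$ and $|P|\le10kT$. Some reference guard covers weight at least $\Phi/k$.

In each target, triangulate the arrangement defined by the guards of $P$. This gives at most $m=(nT)^{O(1)}$ simplices in total, each of constant density. Discard those of volume less than $4^{-T}/(16km)$; this loses weight at most $\Phi/(16k)$.

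Cut each remaining $j$-dimensional simplex into $q^j$ simplices of equal volume by edgewise subdivision \cite{EG00}. A hyperplane meets an $O(1/q)$-fraction of the pieces. So for a suitable $q=n^{O(1)}$ and for every guard, the pieces whose interior it covers only partly have weight at most $\Phi/(16k)$.

Each piece has bounded diameter and volume at least $2^{-O(T)}n^{-O(1)}$. Its interior therefore contains a point of a fixed grid in the target, with spacing of the same form. Move the weight of the piece to that point, and round the weights to rationals with total error at most $\Phi/(16k)$.

For every guard, the covered weight has changed by less than $\Phi/(4k)$. Hence the best guard for the discrete weights covers true weight at least $\Phi/(2k)$. We find it by enumerating the faces of the arrangement that the chosen grid points define in $G$. These planes depend only on the range space and on grid points. So the returned guard is admissible, with bounds independent of the earlier guards.

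\section{Application to orthogonal polyhedra}\label{sec:orth}
We prove Theorem~\ref{t-orth}. Take $G=H$ and guess $k$ as before. The planes of $\cH$ now have the form $x_i-c$. Instead of copying the displacement of the target, we move each coordinate of the guard {\it towards} the target, at very different speeds. This does not push a guard into its wall.

\subsection{Three rounds}
Let $\cE$ consist of $\cH$ and the planes spanned by two parallel hinges. A {\it pivot} of $E\in\cE$ is a point where a hinge crosses $E$ transversally. Each $E$ is parallel to a coordinate axis, say the third, so at most two hinges cross it at one pivot. If there are two, their ratios have the form $|h_3/h_1|$ and $|h_3/h_2|$, and $h_1,h_2$ are proportional on $E$. We rescale the second ratio so that the two agree on $E$. Let $\Pi$ consist of $\cE$ and the multiples of $h_3$ needed for this, and take $\Sigma$ from Lemma~\ref{l-move}.

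In the first round we use Proposition~\ref{p-skel} to guard a neighborhood in $H$ of the following lines:
\begin{itemize}
\item the intersections of two planes of $\cE$;
\item the lines through two pivots of the same plane;
\item the lines in each $E$ on which the ratio of a pivot takes a value in $\Sigma$.
\end{itemize}

In the second round the targets are the two-dimensional faces $S$ of the arrangement of $\cE$, one copy for each adjacent cell inside $H$. Let $E$ be the plane of $S$, and let $\nu$ point into the cell. A guard covers $y\in S$ if it sees $y+\eps\nu$ for all small $\eps>0$. It reaches $y$ if it sees all points of the cell near $y$.

In the third round the targets $S$ are the cells of $\cE$ inside $H$, and both words mean seeing. There is then no plane $E$, and every guard is regarded as far from $E$.

In both rounds, let $Y$ be what remains of $\overline S$ after removing an open neighborhood, of moderate radius and already guarded, of the lines or planes of the previous round. Then $Y$ is compact and avoids these lines and all planes of $\cE$ other than $E$. It suffices to verify $(*)$ for $Y$.

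Call a pair of non-parallel planes of $\cH$ {\it relevant} if its hinge is not contained in $E$. Whether $g$ covers a point of $S$ depends only on the signs of $\cE$ at $g$ and the crossing order of the relevant separating pairs, provided that this order is strict. In that case covering and reaching are equivalent. Indeed, a pair with hinge in $E$ is ordered by the side of $E$ on which $g$ lies, or by $\nu$ if $g\in E$.

\subsection{The perturbations}
The ratio $f$ of a relevant pair has nonvanishing gradient along $S$. So for a small moderate $\gamma$ and $r\ll1$, the set
\[
D(y,r):=\{y'\in S:\ \|y'-y\|\le r,\ \ |\log f(y')-\log f(y)|\ge\gamma r\text{ for all relevant pairs}\}
\]
has measure $\gtrsim r^3$.

Let $C\ge1$ be moderate, with $Y$ at distance at least $1/C$ from every plane of $\cH$ other than $E$. Let $M_1(g,t)$ consist of the $48$ points obtained by changing the coordinates of $g$ by $\pm t$, $\pm t/(2C)$ and $\pm t/(2C)^2$, in any order. Take $\eta$ from Lemma~\ref{l-move}, for an $\eps$ that fits the ratios of the pivots on $Y$. Choose moderate numbers
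\[
1\gg\alpha\gg t_0\gg\beta,\qquad\zeta\ll\beta\gamma\eta,
\]
a standard run, and the lists $M_0(g,r)\cup M_1(g,t_0)\cup M_1(g,r)$. The factors hidden in $\lesssim$ below do not depend on $\alpha,t_0,\beta,\zeta$ or $r$.

Let $g$ cover a generic $y'\in D(y,r)$. Let $r$ be good for the numbers $|\log f(g)-\log f(y)|$ of the relevant separating pairs.

\paragraph{Guards within distance $\alpha$ of $E$.} The hinge of a tight pair passes at distance $\lesssim r$ from $[g,y]$, and this segment is within $\alpha$ of $E$. So the hinge crosses $E$ at a pivot at distance $\lesssim\alpha$ from the segment. There is at most one such pivot, since $Y$ avoids the lines through two pivots.

Thus all tight ratios agree on $E$, with common value $s$ at $y$. By the definition of $D(y,r)$, their values at $g$ lie on one side of their common value at $y'$. Lemma~\ref{l-move}(ii) gives $g'\in M_0(g,r)$ at which they lie on the corresponding side of $s$. The other pairs keep their order by \eqref{eq:good}, and the signs of $\cE$ are preserved. So $g'$ reaches $y$.

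\paragraph{Guards farther from $E$.} Put $t:=t_0$ if $g$ is within $\beta$ of a hinge, and $t:=r$ otherwise. For the planes separating $g$ from $S$, let $\lambda_h$ and $\lambda'_h$ be the crossing times on $[g,y]$ and $[g,y']$. If such a plane is perpendicular to axis $i$, then
\[
|y_i-g_i|\ge1/C,\qquad1-\lambda_h\ge1/C,\qquad|\lambda_h'-\lambda_h|\lesssim r .
\]

Given a linear order on the coordinates, choose $g'\in M_1(g,t)$ by moving each $g_i$ in the direction of $y_i$, with larger steps for earlier coordinates. No new plane becomes separating. Indeed, a step can overshoot only if $|y_i-g_i|\le t$, and then $g_i$ is far from all planes of $\cH$ perpendicular to axis $i$. If $E\in\cH$, it can be crossed only at the end of the segment, and $g'$ is on the same side of it as $g$.

For a coordinate with a separating plane, let $\tau_i$ be its step divided by $|y_i-g_i|$. These numbers satisfy $t\lesssim\tau_i\lesssim t$, and they decrease by a factor of at least $2$ along the order. The crossing times on $[g',y]$ are
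\begin{equation}\label{eq:new}
\lambda_h''=\lambda_h-(1-\lambda_h)\frac{\tau_i}{1-\tau_i}.
\end{equation}
Call $h$ {\it skipped} if $\lambda''_h\le0$. It suffices to choose the order so that $\lambda''$ and $\lambda'$ order every pair alike, except pairs of two skipped planes. For then the cells traversed by $[g',y]$ are a final portion of those traversed by $[g,y']$, and $g'$ reaches $y$.

Call a pair {\it close} if $|\lambda_h-\lambda_{h'}|\le C't$. Here $C'$ is moderate and so large that all other pairs have the same order under $\lambda$, $\lambda'$ and $\lambda''$. A close pair is not parallel, and its hinge is at distance $\lesssim t$ from $[g,y]$. It is relevant, since otherwise $g$ would be at distance $\lesssim t$ from $E$. By \eqref{eq:new}, if the coordinate of $h$ precedes that of $h'$ in a close pair, then
\begin{equation}\label{eq:gain}
(\lambda''_{h'}-\lambda''_h)-(\lambda_{h'}-\lambda_h)\gtrsim t .
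\end{equation}

\smallskip\noindent{\it Case 1: $g$ is within $\beta$ of a hinge $h_1\cap h_2$, say a vertical one.} No two parallel hinges are both at distance $\lesssim t$ from $[g,y]$. Otherwise $g$ and $y$ would be at distance $\lesssim t$ from their plane. That plane would have to be $E$, contradicting $t\ll\alpha$.

So each close pair involving neither $h_1$ nor $h_2$ contains a horizontal plane, and there is at most one such pair for each of the other two coordinates. We can therefore choose the order to agree with $\lambda'$ on these pairs. Since $r\ll t$, \eqref{eq:gain} shows that $\lambda''$ agrees with $\lambda'$ on them.

If $h_1$ or $h_2$ is separating, it is crossed at a time $\lesssim\beta\ll t$ and is skipped. A plane that is not skipped has $\lambda_h\gtrsim t$, so it comes later under both $\lambda'$ and $\lambda''$.

\smallskip\noindent{\it Case 2: $g$ is farther than $\beta$ from all hinges.} Now $t=r$, and a close pair has $\lambda_h,\lambda_{h'}\ge\beta/2$. Recall that
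\[
\log f(g)-\log f(y)=\log\frac{\lambda_h}{1-\lambda_h}-\log\frac{\lambda_{h'}}{1-\lambda_{h'}} .
\]
For a close pair the absolute value of this is $\lesssim r/\beta$. So the pair is tight, and $|\lambda_h-\lambda_{h'}|\le\zeta r$. The same identity at $y'$ and the definition of $D(y,r)$ give $|\lambda_h'-\lambda_{h'}'|\gtrsim\beta\gamma r\gg\zeta r$.

We have $\lambda_h'=\kappa_i\lambda_h$, where $\kappa_i=(y_i-g_i)/(y_i'-g_i)$ depends only on the coordinate. Hence $\lambda'$ orders every close pair as the numbers $\kappa_i$ do. Order the coordinates by increasing $\kappa_i$. By \eqref{eq:gain} and $\zeta r\ll t$, $\lambda''$ agrees with $\lambda'$ on all close pairs.

\smallskip
This verifies $(*)$ in both rounds. Each of the three rounds uses $O(k\log n)$ guards, which proves Theorem~\ref{t-orth}. \qed

\appendix
\section{Rational guards do not suffice}\label{sec:lower}
We prove Theorem~\ref{t-lower}. Write $\bar x$ for the conjugate of $x$ in $\QQ(\sqrt2)$. We use two facts: the pairs $(x,\bar x)$ are dense in $\RR^2$, and the line through an irrational point of $\QQ(\sqrt2)^3$ and its conjugate is rational.

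\paragraph{The frame.} Take a rational cube, and points $g_1,\dots,g_k\in\QQ(\sqrt2)^3\setminus\QQ^3$ near its center. For each pair $\{i,j\}$ choose a point $p_{ij}$ inside the top facet, and let $\Lambda_{ij}$ be the plane through $g_i$, $g_j$ and $p_{ij}$. Choose two {\it marks} near the center on each of the open segments $g_ip_{ij}$ and $g_jp_{ij}$. Choose interior points $a_1,\dots,a_4$ whose convex hull contains the marks in its interior. Generic choices ensure the following.
\begin{itemize}
\item[(G1)] $\Lambda_{ij}$ contains no other $g_l$, and contains neither $\bar g_i$ nor $\bar g_j$. Any three of these planes through $g_i$ meet only in $g_i$. No point other than the $g_i$ lies on four of them.
\item[(G2)] Each mark lies on only one segment. No two marks are coplanar with two of the $a_s$.
\end{itemize}
Now raise each $p_{ij}$ very slightly above the cube, keeping these properties.

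\paragraph{The pockets.} For one pair, use affine coordinates with $p=p_{ij}=0$, $g_i=(1,1,0)$ and $g_j=(-1,1,0)$. For small $\theta,c>0$, attach to the cube the part of $\{|z|\le\theta y,\ |x|\le c+y\}$ that lies above the top facet. This pocket is tiny, and both guards satisfy the two inequalities strictly. Put
\[
C_i:=\{|z|\le2\theta(y-x)\},\qquad C_j:=\{|z|\le2\theta(y+x)\}.
\]
The edges of these wedges are the lines $g_ip$ and $g_jp$. Their interiors cover the cone $\{|z|\le\theta y\}$ except for the point $p$. This remains true if all the planes are slightly perturbed while passing through a common point.

\paragraph{The cavities.} Assign one mark $q$ of $g_ip$ to each bounding plane of $C_i$. Let $p^*:=(1,0,0)$, and let $q^*$ be the point where the line $\bar g_ip^*$ meets this plane. By (G1), $q^*\to p^*$ as $\theta\to0$. Remove from the cube a small open tetrahedron on the outer side of the plane, with one edge on the line $qq^*$ and with $q$ inside that edge. Do the same for $C_j$.

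We keep the sizes and shapes of the tetrahedra fixed as $\theta\to0$. Then for some small $c'>0$ independent of $\theta$, the two tetrahedra of $C_i$ hide $B(g_i,c')\setminus C_i$ from $p$.

\paragraph{Making the polyhedron rational.} Once $\theta$ is fixed, make the following much smaller changes. Replace the $x$-axis by a nearby rational line, and the pocket by a nearby rational one with its edge on that line. Replace $p$ by a nearby point of that line over $\QQ(\sqrt2)$, with $\bar p$ near $p^*$. Replace each mark by a nearby point $q=g_i+t(p-g_i)$, with $t\in\QQ(\sqrt2)$ and $\bar q$ near $q^*$. The line $q\bar q$ is rational, so the tetrahedron can be made rational with an edge on it. Finally, let $C_i$ be bounded by the planes spanned by $g_ip$ and its two lines $q\bar q$. All the properties above persist, and the polyhedron has $O(k^2)$ faces.

\paragraph{The upper bound.} The guard $g_i$ sees the part of the pocket in $C_i$, because $C_i$ is convex and misses its two tetrahedra, and the other tetrahedra are far from $g_ip$. So $g_i$ and $g_j$ see the whole pocket.

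The four points $a_s$ see the rest. A point near a mark lies in a closed half-space that misses the tetrahedron there and whose boundary passes near the mark. This half-space contains some $a_s$, and by (G2) no other tetrahedron blocks the view. Away from the marks, (G2) makes the shadows cast from $a_1$ and from $a_2$ disjoint.

\paragraph{The lower bound.} A point that sees $p_{ij}$ lies in the tangent cone of the pocket at $p_{ij}$, hence within $O(\theta)$ of $\Lambda_{ij}$. For small $\theta$, (G1) shows that a point outside the balls $B(g_i,c')$ sees at most three of the points $p_{ij}$.

A point $w\ne g_i$ of $B(g_i,c')$ can see only points $p_{ij}$ with this index $i$. If it sees $p_{ij}$, then $w\in C_i$, so the direction $w-g_i$ is within $O(\theta)$ of $\Lambda_{ij}$. By (G1) this holds for at most two values of $j$. Since the $g_i$ are irrational, at least $\frac13\binom k2$ rational guards are needed.

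Sufficiently small niches change nothing. A recessed guard that sees $p_{ij}$ is within $\delta$ of it or lies in its tangent cone, and the balls $B(g_i,c')$ are far from the boundary. \qed

\end{document}
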